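\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\PPL}{\mathrm{PPL}}
\newcommand{\data}{\mathsf{data}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold at Temperature One Half for Sampling\\ from the Data Predictor of a Language Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow language model can be trained without cross entropy, by regressing on $d$-dimensional embeddings of a vocabulary of size $V\gg d$. This objective determines the data predictor but not the token weights that produce it. ConvergeFlow, a model of this kind, trades diversity for generative perplexity by recombining calls to the predictor. We determine how far such control can go when the embeddings are fixed in advance and the predictor is a black box. For every embedding, and even with the exact predictor, sampling a token at temperature $T\le1$ takes $\Omega(V^{1-2T}/(d\log V))$ adaptive calls in the worst case. One call to the exact token posterior would suffice. A related bound holds for every list of token frequencies: after a random relabeling and a small perturbation, no sampler with $N$ calls and $Nd=V^{o(1)}$ beats the perplexity of any fixed temperature below $1/2$ by more than a factor $V^{o(1)}$. Conversely, we construct a sampler for nearly orthogonal unit embeddings. For random embeddings with $\log V\ll d\le V$, at fixed temperature and accuracy, it shows that the optimal worst-case number of calls is $V^{o(1)}(1+V^{1-2T}/d)$.
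\end{abstract}

\tableofcontents

\section{Introduction}

An embedding-space flow language model (LM) generates text by denoising a sequence of token embeddings \citep{plaid,langflow}. Its central component is the data predictor, which estimates the clean embeddings from noisy ones. The predictor is usually a weighted average of the vocabulary embeddings. When the weights are trained with cross entropy (CE), they estimate the token posterior, and a temperature can be applied to them.

ConvergeFlow \citep{convergeflow} drops CE and trains only the weighted average, with a mean squared error (MSE) loss. Its authors stress that many weight vectors have the same average when the vocabulary size $V$ exceeds the embedding dimension $d$, and they do not read the weights as a posterior. They control generative perplexity (Gen.~PPL) and entropy through three mechanisms: self-conditioning guidance, iterative refinement, and unconditional guidance. Each chooses where to evaluate the predictor and how to combine the answers.

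The best possible trade-off between Gen.~PPL and entropy is traced by the tempered distributions $p^{1/T}$. Temperature one needs nothing beyond the predictor, since that is the case flow matching was designed for. This paper asks about the rest of the curve.
\begin{quote}
\emph{How much of the optimal quality--diversity curve can any sampler reach with few calls to a $d$-dimensional data predictor?}
\end{quote}

\subsection{Contributions}

For random embeddings with $\log V\ll d=V^{o(1)}$, the part that can always be reached with $V^{o(1)}$ calls ends exactly at temperature $1/2$. Throughout, the embeddings are fixed before the data distribution, and the sampler has black-box access to the predictor.

\begin{itemize}
\item \emph{A perplexity bound for every frequency profile.} Take any list of token probabilities, relabel the tokens at random, and perturb the probabilities slightly. For each fixed $T<1/2$, no sampler with $N$ calls beats the Gen.~PPL of temperature $T$ by more than a polynomial in $Nd\log V$, however much diversity it gives up (Theorem~\ref{thm:profile}). This holds for every embedding and for the exact predictor.

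\item \emph{The cost of lower temperatures.} In the worst case, temperature $T$ requires $\Omega(V^{1-2T}/(d\log V))$ calls (Theorem~\ref{thm:lower}). Reading the network's token weights need not help, because one global minimizer of the MSE loss has weights that reveal nothing beyond their average (Proposition~\ref{prop:weights}).

\item \emph{A matching sampler.} For unit embeddings with pairwise correlations at most $\chi=o(1)$, and fixed temperature and accuracy, $V^{o(1)}(1+\chi^2V^{1-2T})$ calls suffice for every token distribution (Theorem~\ref{thm:upper}). Random embeddings have $\chi^2=O(\log V/d)$, so the lower bound has the right dependence on both $V$ and $d$. With the exact predictor, the sampler extends to left-to-right temperature sampling of arbitrary sequence distributions, at a cost polynomial in the length (Corollary~\ref{cor:sequence}).
\end{itemize}

\begin{table}[h]
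\centering
\caption{Worst-case number of calls to sample one token at a fixed temperature, within a fixed total variation distance $\varepsilon\le1/4$, for random unit embeddings with $\log V\ll d\le V$.}
\medskip
\begin{tabular}{lcc}
\toprule
Access & $1/2\le T\le1$ & $0<T<1/2$\\
\midrule
Exact token posterior (the CE target) & $1$ & $1$\\
Exact data predictor (the MSE target) & $V^{o(1)}$ & $V^{o(1)}(1+V^{1-2T}/d)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Objectives and evaluation for flow LMs.}
\citet{tibf} also note that MSE cannot separate weight vectors with equal averages, and they replace it with the Brier loss. That observation concerns one input. We quantify what many adaptively chosen inputs reveal. \citet{frontiers} argue for comparing whole Gen.~PPL--entropy curves, and \citet{bct} propose tempering rules for flow LMs.

\paragraph{Tempering and query complexity for diffusion models.}
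Rescaling a score does not in general temper the data distribution \citep{goyal}, and particle methods have been used as a correction \citep{skreta}. \citet{xunprice} prove query lower bounds for ordinary diffusion sampling by using the error allowed in the score. Our main lower bounds hold for an exact oracle. We know of no earlier determination of the cost of tempering in terms of vocabulary size and embedding dimension.

\paragraph{Linear sketches.}
The closest results concern $\ell_\beta$ sampling in data streams, where $\beta=1/T$. Polylogarithmic space suffices for $\beta\le2$ \citep{mw,ako,jw}. For $\beta>2$ the cost is $\widetilde\Theta(V^{1-2/\beta})$ \citep{wxz}, as it is for moment estimation \citep{anpw}. The exponent $1-2T$ comes from that literature, but its theorems do not give ours.

The cited lower bounds are worst-case statements about nonadaptive sketches of signed vectors. Theorem~\ref{thm:profile} allows adaptive real-valued queries and holds for every profile of probabilities. It is a kind of converse to the use of $\ell_2$ samples for higher moments by \citet{cgp}. Its starting point, a spike hidden in Gaussian noise, is standard \citep{acd,pw}.

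The cited algorithms choose their measurements freely, whereas a data predictor returns only normalized averages under a Gaussian kernel. Our sampler follows the plan of CountSketch \citep{ccf} and level-set subsampling \citep{iw}. The new work is to realize both from such averages, for every distribution and one fixed embedding.

\section{Background}

\subsection{Flow matching with token embeddings}

Let $V\ge2$, and give token $j\in[V]$ the embedding $e_j\in\R^d$. A sequence $s\sim p_\data$ of length $L$ is represented by the matrix $x_\star$ with rows $e_{s^{(i)}}$. It is corrupted to $x_t=\alpha_tx_\star+\sigma_tz$, where $z$ is standard Gaussian and $\alpha_t,\sigma_t>0$ for $0<t<1$. The MSE loss, with any positive time weighting, is minimized by the \emph{exact data predictor} $\E[x_\star\mid x_t=x]$. For one token with law $p$, this is
\begin{equation}\label{eq:mu}
\mu_p(x,t)=\frac{\sum_jp_jK_j(x,t)\,e_j}{\sum_jp_jK_j(x,t)},\qquad
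K_j(x,t)=\exp\Bigl(-\frac{\|x-\alpha_te_j\|_2^2}{2\sigma_t^2}\Bigr).
\end{equation}
For independent positions, \eqref{eq:mu} applies to each row separately. ConvergeFlow replaces $p_j$ in \eqref{eq:mu} by a learned base weight $f(j\mid x,t)$.

The unrestricted minimizer of CE is the posterior $w_j\propto p_jK_j(x,t)$. Dividing it by the known kernel recovers $p$ in one call.

\subsection{Generative perplexity and temperature}

We use the data distribution as the reference model. The Gen.~PPL of an output law $q$ on sequences of length $L$ is then given by
\[
\log\PPL(q;p_\data)=-\frac1L\,\E_{s\sim q}\log p_\data(s).
\]
For a law $p$ and $T>0$, put $p^{[T]}_j=p_j^{1/T}/\sum_lp_l^{1/T}$. For one token, with $H$ denoting entropy,
\[
\log\PPL(q;p)-T\,H(q)=T\,\KL(q\,\|\,p^{[T]})-T\log\sum_jp_j^{1/T}.
\]
Hence $p^{[T]}$ has the lowest Gen.~PPL among laws with at least its entropy. Our perplexity lower bound imposes no diversity constraint, so it also applies when diversity is measured by unigram entropy.

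Below, $C$ and $c$ are positive absolute constants that may change from line to line, and $\delta_j$ is the $j$th standard basis vector.

\section{The limit of quality--diversity control}

\subsection{Framework and lower bounds}

An \emph{$N$-call sampler}, with $N\ge1$, is a randomized algorithm that knows the embeddings and the schedule. It evaluates the data predictor at no more than $N$ adaptively chosen pairs $(x,t)$ and outputs a sequence $\wh s$. Its computation is unrestricted. Unless stated otherwise, the predictor is exact and its answers have infinite precision.

This class contains the three mechanisms of ConvergeFlow, as well as higher-order solvers and particle methods. A self-conditioning input adds nothing here, since the exact predictor ignores it and still minimizes the loss. The next proposition shows that access to the base weights need not add anything either. Its proof is in Appendix~\ref{app:weights}.

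\begin{proposition}\label{prop:weights}
For every embedding there is a map $h$ with the following property. For every token law $p$ with positive entries, the base weights
\[
f(j\mid x,t)\propto\exp\ip{h(x,t,\mu_p(x,t))}{e_j}
\]
produce the exact predictor $\mu_p$.
\end{proposition}

These weights minimize the MSE loss, and a sampler can compute them from the predictor's answer. Our lower bounds for the exact predictor therefore extend to samplers that see all $V$ weights, if they must work for every minimizer.

\paragraph{Every frequency profile.}
The first theorem compares an arbitrary sampler with sampling at temperature $1/2$. The proof is in Appendix~\ref{app:profile}.

\begin{theorem}[Perplexity bound]\label{thm:profile}
Let $r$ be a probability vector on $[V]$ with positive entries, and let $0<\rho\le1$. There are a random permutation $\pi$ and a random token law $p$, satisfying
\[
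e^{-\rho}r_a\le p_{\pi(a)}\le e^{\rho}r_a\qquad\text{for all }a\in[V],
\]
such that the following holds. Fix any embedding in $\R^d$ and any $N$-call sampler, both of which may depend on $r$. Draw independent copies $(\pi^{(i)},p^{(i)})$ for $i\in[L]$, and let $p_\data=\bigotimes_ip^{(i)}$. Then, with $\Gamma=C\rho^{-3}Nd\log^2V$,
\begin{equation}\label{eq:domination}
\bP\{\wh s^{(i)}=\pi^{(i)}(a)\}\le\Gamma\,\frac{r_a^2}{\sum_{b:\,r_b\le r_a}r_b^2}\qquad\text{for all }i\in[L],\ a\in[V].
\end{equation}
If $q$ is the law of $\wh s$ given $p_\data$, then for every $0<T<1/2$,
\begin{equation}\label{eq:ppl}
\E\log\PPL(q;p_\data)\ \ge\ \log\PPL(r^{[T]};r)-\frac{T}{1-2T}\log(4\Gamma)-\rho .
\end{equation}
\end{theorem}

When $Nd=V^{o(1)}$ and $\rho$ is fixed, the two subtracted terms are $o(\log V)$ for every fixed $T<1/2$.

For an example, let $k$ tokens be $h\ge1$ times as likely as the others, and suppose $kh^2\le V/(\Gamma\log V)$. By \eqref{eq:domination}, a sampler finds one of them with probability at most $1/\log V$. Its expected log-perplexity is thus at least $\log V-O(1)$, which is no better than uniform guessing up to the constant. Sampling uniformly from the $k$ tokens gives $\log(V/h)+O(1)$. For $k=1$ the perplexities can differ by $\sqrt{V/(Nd)}$, up to logarithmic factors.

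The theorem can also be applied with sentences as tokens, that is, with vocabulary $[V]^L$ and dimension $Ld$. It then covers any profile of sentence probabilities, with the sentences relabeled at random. For fixed $T$ and $\rho$, the loss in log-perplexity per token is only $O(\log(NLd\log V+2)/L)$.

\paragraph{The cost of a given temperature.}
The next theorem, proved in Appendix~\ref{app:lower}, gives the worst-case number of calls and the accuracy required of the predictor.

\begin{theorem}[Lower bound on calls]\label{thm:lower}
Let $V\ge32$, $L=1$ and $0<T\le1$, and fix any embedding in $\R^d$. Suppose that, for every $p$, the output of an $N$-call sampler is within total variation distance $1/4$ of $p^{[T]}$.
\begin{enumerate}
\item[(a)] Then $N\ge c\,V^{1-2T}/(d\log V)$.
\item[(b)] Let $\|e_j\|_2\le1$ for all $j$, and let $0<\eta\le1$. If the guarantee holds for every predictor $\wh\mu$ with $\sup_{x,t}\|\wh\mu-\mu_p\|_2\le\eta$, then also $N\ge\eta V^{1-T}/32$.
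\end{enumerate}
\end{theorem}

\subsection{Sampling}

We now show that these bounds cannot be substantially improved. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}[Matching sampler]\label{thm:upper}
There are absolute constants $C,\chi_0>0$ such that the following holds. Let $d\le V$ and $0<\chi\le\chi_0$. Suppose that $\|e_j\|_2=1$ for all $j$ and $|\ip{e_j}{e_l}|\le\chi$ for $j\ne l$. For $0<T\le1$ and $0<\varepsilon\le1/2$, put
\[
\Lambda=V^{C/\log(1/\chi)}\Bigl(\frac{\log V}{T\varepsilon}\Bigr)^{C}.
\]
There is a sampler with
\[
N\le\Lambda\,\bigl(1+\chi^2V^{1-2T}\bigr)
\]
calls whose output, for every token law $p$, is within total variation distance $\varepsilon$ of $p^{[T]}$. This remains true for any predictor $\wh\mu$ with $\sup_{x,t}\|\wh\mu-\mu_p\|_2\le V^{T-1}/(\Lambda\sqrt d)$.
\end{theorem}

Independent uniform unit vectors have correlations at most $\chi=\sqrt{6\log V/d}$ with probability at least $1-1/V$. For fixed $T$ and $\varepsilon$, the factor $\Lambda$ is then $V^{o(1)}$ if $d/\log V\to\infty$, and polylogarithmic if $d\ge V^{\Omega(1)}$. In particular, let $d=V^{a+o(1)}$ with $\log V\ll d\le V$, and let $\varepsilon\le1/4$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that
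\[
V^{o(1)}\text{ calls suffice for all }p\quad\Longleftrightarrow\quad T\ge\frac{1-a}{2}.
\]
When $a=0$, Theorem~\ref{thm:lower}(b) shows that the tolerated error $V^{T-1-o(1)}$ is also optimal for this number of calls.

The sampler has three parts.
\begin{itemize}
\item \emph{Removing the normalization.} Integrating the predictor along a ray recovers the denominator in \eqref{eq:mu}. Its answers then become linear in $p$.
\item \emph{Reading token weights.} A signed sum of answers over the corners of a random parallelepiped multiplies the tokens by nearly uncorrelated numbers. Correlating with $e_j$ isolates token $j$, with an error governed by the $\ell_2$ norm of the weights.
\item \emph{Subsampling by caps.} A Gaussian vector selects the tokens in a random spherical cap. At a noise level matched to $T$, the kernel amplifies these tokens enough to estimate the probabilities that matter.
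\end{itemize}

For dependent tokens, the usual meaning of temperature in language modeling is to draw $s^{(i)}$ from $p_\data(\cdot\mid s^{(1)},\dots,s^{(i-1)})^{[T]}$ for $i=1,\dots,L$. We call the result the \emph{left-to-right tempered law}. It equals $p_\data^{[T]}$ when positions are independent. Appendix~\ref{app:sequence} proves the following.

\begin{corollary}\label{cor:sequence}
Take embeddings and parameters as in Theorem~\ref{thm:upper}. For every $p_\data$ on $[V]^L$, the left-to-right tempered law can be sampled within total variation distance $\varepsilon$ using $(2L)^{O(1)}\Lambda(1+\chi^2V^{1-2T})$ calls to the exact predictor.
\end{corollary}

\section{Discussion}

The exact data predictor is enough to sample the data, but it can be polynomially less useful than the token posterior for lowering perplexity. Three qualifications apply.

First, the bounds are asymptotic. With $V=50{,}257$, $d=768$ and $N=64$, as for ConvergeFlow, $Nd$ is close to $V$. The per-token bounds therefore do not constrain its reported numbers. They concern the regime $Nd\ll V$, toward which models with $V=131{,}072$ and $d=16$ have moved \citep{yang}. They are also no obstacle for profiles in which the largest entries dominate $\sum_ar_a^2$.

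Second, the lower bounds describe what the MSE objective guarantees. A particular trained network may have informative weights, for instance because it was initialized with CE. Embeddings fitted to the distribution, and inspection of the network's parameters, are outside our model.

Third, our sampler establishes the threshold and is not proposed for practical use. We do not know the threshold for embeddings with large correlations, or the optimal number of calls at error levels above the one in Theorem~\ref{thm:upper}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

It suffices to treat $L=1$. A sampler for one position can simulate the other, independent positions, and $\log\PPL$ is an average over positions.

\paragraph{Step 1: Finding a hidden coordinate.}
We begin with a form of a standard adaptive sensing argument \citep{acd,pw}.

\begin{lemma}\label{lem:hidden}
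Let $J$ be uniform on $[n]$, let $g\sim\cN(0,I_n)$, and let $\Theta$ be a real random variable, all independent. If an algorithm makes $m$ adaptive linear measurements of $g+\Theta\delta_J$ and outputs $\wh J$, then
\[
\bP\{\wh J=J\}\le\frac{2+m\,\E\Theta^2}{n}.
\]
\end{lemma}

\begin{proof}
Condition on $\Theta=h$ and on the algorithm's randomness. By Gram--Schmidt, we may assume that $m\le n$ and that the measurement vectors $a_1,\dots,a_m$ are orthonormal. Let $P_0$ and $P_j$ be the laws of the answers on the inputs $g$ and $g+h\delta_j$. Given the earlier answers, the $k$th answer has law $\cN(0,1)$ under $P_0$ and $\cN(ha_{k,j},1)$ under $P_j$. The chain rule gives
\[
\sum_j\KL(P_0\,\|\,P_j)=\frac{h^2}{2}\,\E_{P_0}\sum_{k,j}a_{k,j}^2=\frac{mh^2}{2}.
\]
For any event $A$,
\[
\bigl(\sqrt{P_j(A)}-\sqrt{P_0(A)}\bigr)^2\le\int\bigl(\sqrt{\mathrm dP_j}-\sqrt{\mathrm dP_0}\bigr)^2\le\KL(P_0\,\|\,P_j).
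\]
Hence $P_j\{\wh J=j\}\le2P_0\{\wh J=j\}+2\KL(P_0\,\|\,P_j)$. Average over $j$ and remove the conditioning.
\end{proof}

\paragraph{Step 2: Construction of the distribution.}
Let $\gamma=\rho/4$ and $\nu=\gamma/(3\sqrt{\log V})$. Round each $r_a$ down to the nearest integer power $\bar r_a$ of $e^\gamma$. Draw a uniform permutation $\pi$ and an independent $g\sim\cN(0,I_V)$, and set
\[
v_j=\bar r_{\pi^{-1}(j)}(1+\nu g_j).
\]
The event
\begin{equation}\label{eq:good}
\mathcal G=\bigl\{\max\nolimits_j|g_j|\le3\sqrt{\log V}\bigr\}
\end{equation}
has probability at least $1-2V^{-7/2}\ge1/2$. On it, $e^{-3\gamma}\le v_{\pi(a)}/r_a\le e^\gamma$ for all $a$. So $p=v/\|v\|_1$ satisfies $e^{-\rho}\le p_{\pi(a)}/r_a\le e^\rho$. The pair in the theorem is $(\pi,p)$ conditioned on $\mathcal G$.

Formula \eqref{eq:mu} does not change when $p$ is replaced by $v$. Its numerator and denominator are $d+1$ linear measurements of $v$. We can thus simulate the sampler with $m=N(d+1)$ adaptive linear measurements, giving an arbitrary output if the simulation is undefined off $\mathcal G$. We analyze this simulation without conditioning. Conditioning on $\mathcal G$ at most doubles each probability.

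\paragraph{Step 3: Hiding one token in a level set.}
Fix $a$ and a rounded value $y\le\bar r_a$ for which $B=\{b:\bar r_b=y\}$ is nonempty. Reveal to the sampler the values of $\pi$ outside $B\cup\{a\}$, and the coordinates of $v$ outside $S=\pi(B\cup\{a\})$. Given this information, $J=\pi(a)$ is uniform on $S$.

Put $A=\bar r_a/y\ge1$. For $j\in S\setminus\{J\}$, the standardized coordinate $(v_j-y)/(\nu y)$ equals $g_j$. For $j=J$ it equals $(A-1)/\nu+Ag_J$. This is the distribution in Lemma~\ref{lem:hidden}, with
\[
\Theta\sim\cN\bigl((A-1)/\nu,\ A^2-1\bigr),\qquad\E\Theta^2\le2A^2/\nu^2 .
\]
Since $|S|\ge|B|$, we obtain
\begin{equation}\label{eq:level}
\bP\{\wh s=\pi(a)\}\le\frac{2+2mA^2/\nu^2}{|B|}\le\frac{4m}{\nu^2}\cdot\frac{r_a^2}{|B|\,y^2}.
\end{equation}

It remains to choose $y$. Let $\Sigma=\sum_{b:\,\bar r_b\le\bar r_a}\bar r_b^2$. Values below $\bar r_a/V$ contribute at most $\bar r_a^2/V\le\Sigma/2$ to this sum. At most $1+\gamma^{-1}\log V$ other values occur in it, so one of them satisfies
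\[
|B|\,y^2\ge\frac{\Sigma}{2(1+\gamma^{-1}\log V)}\ge\frac{c\rho}{\log V}\sum_{b:\,r_b\le r_a}r_b^2 .
\]
Substituting this in \eqref{eq:level} proves \eqref{eq:domination}. We take $C$ large enough that $\Gamma\ge1$.

\paragraph{Step 4: From token probabilities to perplexity.}
Let $\wh a=\pi^{-1}(\wh s)$, $\kappa=1/T-2>0$, and $\Psi(\beta)=\log\sum_ar_a^\beta$. Put
\[
Q=\sum_ar^{[1/2]}_a\,r_a^\kappa=e^{\Psi(1/T)-\Psi(2)}.
\]
Call $a$ large if $\sum_{b:\,r_b\le r_a}r_b^{[1/2]}\ge1/2$. For large $a$, \eqref{eq:domination} gives $\bP\{\wh a=a\}\le2\Gamma r_a^{[1/2]}$. For any other $a$, at least half of the mass of $r^{[1/2]}$ lies on larger entries of $r$, so $r_a^\kappa\le2Q$. Therefore $\E r_{\wh a}^\kappa\le(2\Gamma+2)Q\le4\Gamma Q$. By Jensen's inequality and the convexity of $\Psi$,
\[
\E\log r_{\wh a}\le\frac{\log(4\Gamma)+\Psi(1/T)-\Psi(2)}{\kappa}\le\frac{\log(4\Gamma)}{\kappa}+\Psi'(1/T).
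\]
Finally, $\Psi'(1/T)=-\log\PPL(r^{[T]};r)$ and $\log p_{\wh s}\le\log r_{\wh a}+\rho$. This proves \eqref{eq:ppl}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $h=2V^T$ and let $J$ be uniform on $[V]$. Suppose that $p\propto v$, where $v_J\ge h$ and all other entries lie in $(0,2]$. Then $v_J^{1/T}\ge2^{1/T}V$, so $p_J^{[T]}\ge1/2$. The sampler must therefore output $J$ with probability at least $1/4$.

\paragraph{Part (a).}
Take $v=\mathbf 1+\nu g+h\delta_J$, where $g\sim\cN(0,I_V)$ and $\nu=1/(6\sqrt{\log V})$. The conditions above hold on the event \eqref{eq:good}. Simulate the sampler by linear measurements as before, and apply Lemma~\ref{lem:hidden} with $\Theta=h/\nu$. This gives
\[
\frac18\le\frac{2+144\,N(d+1)V^{2T}\log V}{V}.
\]
The claim follows because $2/V\le1/16$.

\paragraph{Part (b).}
Take $v=\mathbf 1+h\delta_J$. Let $\mu_0$ be the predictor of the uniform law, and let $w_j=K_j/\sum_lK_l$. Then
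\[
\mu_p-\mu_0=\frac{hw_J}{1+hw_J}\,(e_J-\mu_0),\qquad\text{so}\qquad\|\mu_p-\mu_0\|_2\le2hw_J .
\]
Define $\wh\mu=\mu_0$ wherever $w_J\le\eta/(2h)$, and $\wh\mu=\mu_p$ elsewhere. Its error is at most $\eta$.

Fix the sampler's randomness and run it with $\mu_0$. At each query, mark the indices $j$ with $w_j>\eta/(2h)$. There are at most $2h/\eta$ of them. Also mark the output. If $J$ is unmarked, the run with $\wh\mu$ is identical and does not output $J$. Hence $1/4\le(2Nh/\eta+1)/V$, which gives $N\ge\eta V^{1-T}/32$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix any $t\in(0,1)$ and use the variable $u=\alpha_tx/\sigma_t^2$, which ranges over $\R^d$. Since the embeddings have equal norms, the exact predictor is
\[
\mu(u)=\frac{F(u)}{Z(u)}=\nabla\log Z(u),\qquad
Z(u)=\sum_jp_je^{\ip u{e_j}},\qquad F(u)=\sum_jp_je^{\ip u{e_j}}e_j .
\]
Call a function $\wh F$ a \emph{$\zeta$-oracle} if $\|\wh F(u)-F(u)\|_2\le\zeta Z(u)$ for all $u$. Step 1 shows how to evaluate such an oracle at moderate $u$. Steps 2--5 build the sampler from an oracle, and Step 6 counts the calls.

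\paragraph{Step 1: Removing the normalization.}

\begin{lemma}\label{lem:Z}
Let $R\ge1$, $0<\zeta\le1/2$, and $\max_j|\ip u{e_j}|\le R$. Suppose that the predictor's error $\eta$ satisfies $\eta(1+\|u\|_2)\le\zeta/8$. Then $O(R\log(R/\zeta))$ calls on the segment $[0,u]$ give a vector within $\zeta Z(u)$ of $F(u)$.
\end{lemma}

\begin{proof}
Write $a_j=\ip u{e_j}$. Since $Z(0)=1$,
\[
\log Z(u)=\int_0^1\varphi(z)\,\mathrm dz,\qquad
\varphi(z)=\ip u{\mu(zu)}=\frac{\sum_jp_ja_je^{za_j}}{\sum_jp_je^{za_j}} .
\]
For complex $z$ with $|\operatorname{Im}z|\le1/R$, we have $\operatorname{Re}e^{za_j}\ge|e^{za_j}|/2$. Thus $\varphi$ is analytic on this strip and bounded there by $2R$.

Split $[0,1]$ into $\lceil R\rceil$ equal intervals. On each, Cauchy's estimates show that the Taylor polynomial of degree $2n-1$ at the midpoint has error at most $4R\,4^{-n}$. The $n$-point Gauss--Legendre rule integrates this polynomial exactly and has positive weights. Applying the rule on every interval, with the given predictor, yields $\wh Z$ with
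\[
|\log\wh Z-\log Z(u)|\le8R\,4^{-n}+\eta\|u\|_2\le\zeta/4
\]
for some $n=O(\log(R/\zeta))$. Hence $|\wh Z-Z(u)|\le\zeta Z(u)/2$. Since $\|\mu(u)\|_2\le1$,
\[
\|\wh Z\,\wh\mu(u)-F(u)\|_2\le\eta\wh Z+|\wh Z-Z(u)|\le\zeta Z(u).\qedhere
\]
\end{proof}

\paragraph{Step 2: Reading token weights from averages.}
Let $G_1,G_2,G_3$ be jointly Gaussian, each standard, with correlations at most $\chi$ in absolute value. For an absolute constant $C_0\ge2$,
\begin{equation}\label{eq:moments}
\begin{gathered}
|\E\sinh G_1\sinh G_2|\le C_0\chi,\qquad\E\cosh^4G_1\le C_0,\\
|\E\sinh^2G_1\,\sinh G_2\,\sinh G_3|\le C_0\chi .
\end{gathered}
\end{equation}
To see this, expand in exponentials. Each mixed moment is a fixed smooth function of the correlations, and it vanishes when they are all zero. We set $\chi_0=C_0^{-2}$, so that $C_0\chi\le\sqrt\chi$ and $\log(1/\chi)\ge1$.

\begin{lemma}\label{lem:sketch}
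Let $\theta,\zeta,\delta\in(0,1/2]$ and $k=\lceil4\log(1/\zeta)/\log(1/\chi)\rceil$. Given $u\in\R^d$, put $v_j=p_je^{\ip u{e_j}}$. With
\[
O\bigl((2C_0)^k(1+\chi^2/\theta^2)\log(V/\delta)\bigr)
\]
evaluations of a $\zeta C_0^{-k}$-oracle, one can compute $\wh v$ such that, with probability at least $1-\delta$,
\[
\|\wh v-v\|_\infty\le60\,(\theta\|v\|_2+\zeta\|v\|_1).
\]
\end{lemma}

\begin{proof}
In one round, draw independent $g_1,\dots,g_k\sim\cN(0,I_d)$ and put $\phi_j=\prod_{a=1}^k\sinh\ip{g_a}{e_j}$. For $\omega\in\{\pm1\}^k$, let $u_\omega=u+\sum_a\omega_ag_a$. Then
\[
S:=2^{-k}\sum_\omega\omega_1\cdots\omega_k\,F(u_\omega)=\sum_lv_l\phi_le_l .
\]
Let $\wh S$ be the same sum with $\wh F$ in place of $F$. For each $j$,
\[
\phi_j\ip{\wh S}{e_j}=v_j\phi_j^2+X_j+D_j,\qquad
X_j=\sum_{l\ne j}v_l\ip{e_l}{e_j}\phi_j\phi_l,\qquad D_j=\phi_j\ip{\wh S-S}{e_j}.
\]
Moments of the $\phi_l$ factor over the $k$ Gaussian vectors, and $(C_0\chi)^k\le\zeta^2$. So \eqref{eq:moments} and H\"older's inequality give
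\[
|\E X_j|\le\zeta\|v\|_1,\qquad\E X_j^2\le\chi^2C_0^k\|v\|_2^2+\zeta^2\|v\|_1^2 .
\]
The two terms in the second bound come from the diagonal and off-diagonal terms of the square. The oracle guarantee gives
\[
\|\wh S-S\|_2\le\zeta C_0^{-k}\,2^{-k}\sum_\omega Z(u_\omega)=\zeta C_0^{-k}\sum_lv_l\prod_a\cosh\ip{g_a}{e_l},
\]
and therefore $\E|D_j|\le\zeta\|v\|_1$.

Run $\lceil C_0^k(40+\chi^2/\theta^2)\rceil$ independent rounds, and denote averages over them by a bar. The preceding bounds imply
\[
\E|\overline{X_j}+\overline{D_j}|\le\theta\|v\|_2+3\zeta\|v\|_1 .
\]
Also $\E\phi_j^2=((e^2-1)/2)^k\ge1$ and $\E\phi_j^4\le C_0^k$. By Chebyshev's inequality, $\overline{\phi_j^2}\ge1/2$ with probability at least $0.9$. By Markov's inequality, the estimate
\[
\overline{\phi_j\ip{\wh S}{e_j}}\Big/\overline{\phi_j^2}
\]
then has the stated accuracy for $v_j$ with probability at least $0.8$. The same evaluations serve all $j$. Take the coordinatewise median of $O(\log(V/\delta))$ independent repetitions.
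\end{proof}

\paragraph{Step 3: A sparse random version of the tempered law.}
Let $\beta=1/T$. For a small constant $c_1$ and a large constant $C_1$, set
\[
I=\lceil\beta\log_2V\rceil,\qquad\gamma=\frac{c_1\varepsilon}{I+1},\qquad
M=\lceil\log_2(V/\gamma^2)\rceil,\qquad n=\lceil C_1M4^{\chi M}\gamma^{-4}\rceil .
\]
Given $\lambda>0$, put $y_j=\lambda p_j^\beta$ and $Y=\sum_jy_j$. In this step and the next, we assume $Y\le1/2$.

For $1\le m\le M$, define $\tau_m\ge0$ by $\bP\{\cN(0,1)\ge\tau_m\}=2^{-m}$. Standard Gaussian tail bounds give
\begin{equation}\label{eq:tail}
2^{-m}\le e^{-\tau_m^2/2}\le C\sqrt M\,2^{-m}.
\end{equation}
For each $m\le M$ and $i\le n$, draw an independent $g_{m,i}\sim\cN(0,I_d)$. As in \citet{kms}, it defines a cap
\[
\mathcal C_{m,i}=\{j:\ip{g_{m,i}}{e_j}\ge\tau_m\}.
\]
Let $\psi_{m,j}=(\min\{1,2^my_j\}-1/2)_+$, and define
\[
W_j=\frac1n\sum_{i=1}^n\sum_{m=1}^M\mathbf 1\{j\in\mathcal C_{m,i}\}\,\psi_{m,j}.
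\]
The number $2^{-m}\psi_{m,j}$ is the length of $[0,y_j]\cap[2^{-m-1},2^{-m}]$. Hence $\E W_j=(y_j-2^{-M-1})_+$, and
\begin{equation}\label{eq:bias}
\|\E W-y\|_1\le\gamma^2 .
\end{equation}

Distinct tokens $j,l$ can share a cap only if $\ip{g_{m,i}}{e_j+e_l}\ge2\tau_m$. By \eqref{eq:tail}, this has probability at most
\[
e^{-\tau_m^2/(1+\chi)}\le e^{-\tau_m^2}e^{\chi\tau_m^2}\le CM4^{\chi M}4^{-m}.
\]
Put $Y_m=2^{-m}\sum_j\psi_{m,j}$, so that $\sum_mY_m\le1/2$. Since the caps are independent,
\[
\operatorname{Var}\|W\|_1\le\frac1n\sum_m\bigl(Y_m+CM4^{\chi M}Y_m^2\bigr)\le\gamma^4 .
\]
Together with \eqref{eq:bias}, this yields
\begin{equation}\label{eq:mass}
\E\bigl|\|W\|_1-Y\bigr|\le2\gamma^2 .
\end{equation}

\paragraph{Step 4: Computing the sparse vector.}
For a small constant $c_2$, set
\[
b=\min\{\beta,2\},\qquad\xi=\frac{c_2T\gamma^3}{nM^3},\qquad
\theta=\xi V^{T-1/b},\qquad\zeta=\xi V^{T-1},\qquad\delta=\frac{\gamma}{nM}.
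\]
H\"older's inequality gives $\|p\|_b\le V^{1/b-T}\|p\|_\beta$ and $1\le V^{1-T}\|p\|_\beta$. Thus
\begin{equation}\label{eq:holder}
\theta\|p\|_b+\zeta\le2\xi\|p\|_\beta .
\end{equation}

For each cap $\mathcal C_{m,i}$, apply Lemma~\ref{lem:sketch} with fresh randomness at $u=\tau_mg_{m,i}/b$, and put $\wh p_j=\wh v_je^{-\ip u{e_j}}$. With probability at least $1-\gamma$, all these applications succeed. In that case each $j\in\mathcal C_{m,i}$ satisfies
\[
|\wh p_j-p_j|\le\Delta_{m,i}:=60\,e^{-\tau_m^2/b}\,(\theta\|v\|_2+\zeta\|v\|_1).
\]
Because $1\le b\le2$,
\[
\E\|v\|_2\le(\E\|v\|_b^b)^{1/b}=\|p\|_b\,e^{\tau_m^2/(2b)},\qquad
\E\|v\|_1=e^{\tau_m^2/(2b^2)}\le e^{\tau_m^2/(2b)} .
\]
Let $a_m=(2^m\lambda)^{-T}$. Since $Y\le1$, we have $a_m\ge2^{-mT}\|p\|_\beta$. Using \eqref{eq:tail}, \eqref{eq:holder} and $T\le1/b\le1$, we obtain
\[
\E\Delta_{m,i}\le120\,\xi\|p\|_\beta\,e^{-\tau_m^2/(2b)}\le C\sqrt M\,\xi\,a_m .
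\]
By Markov's inequality and a union bound, with probability at least $1-\gamma$,
\begin{equation}\label{eq:accurate}
\beta\Delta_{m,i}/a_m\le\gamma^2/(2M)\qquad\text{for all }m,i.
\end{equation}

The function $\Phi_m(z)=\min\{1,(z_+/a_m)^\beta\}$ is $\beta/a_m$-Lipschitz, and $\psi_{m,j}=(\Phi_m(p_j)-1/2)_+$. Define $\wh W$ like $W$, replacing $\psi_{m,j}$ in each cap by $(\Phi_m(\wh p_j)-1/2)_+$, with that cap's estimate $\wh p_j$. The sampler can compute $\wh W$.

Suppose that all applications of the lemma succeed and that \eqref{eq:accurate} holds. Then each replacement changes its term by at most $\gamma^2/(2M)\le1/4$. If $2^my_j<1/4$, the term is zero both before and after. In every case the change is at most $(2\gamma^2/M)\,2^my_j$, so
\[
\|\wh W-W\|_1\le\frac{2\gamma^2}{Mn}\sum_{i,m,j}\mathbf 1\{j\in\mathcal C_{m,i}\}\,2^my_j .
\]
The right side has expectation $2\gamma^2Y\le\gamma^2$. One more use of Markov's inequality gives
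\begin{equation}\label{eq:computed}
\bP\{\|\wh W-W\|_1>\gamma\}\le3\gamma .
\end{equation}

\paragraph{Step 5: The sampler.}
Compute $\wh W$ for $\lambda=2^{-1},2^0,\dots,2^{I-1}$ in turn, and stop at the first value with $\|\wh W\|_1\ge1/5$. For that $\lambda$, compute $\wh W$ again with fresh randomness. Output $j$ with probability $\wh W_j/\|\wh W\|_1$. If the search does not stop, or if $\wh W=0$, output a uniform token.

Since $V^{1-\beta}\le\sum_jp_j^\beta\le1$, the first $\lambda$ has $Y\le1/2$, and some $\lambda$ in the list has $1/4<Y\le1/2$. By \eqref{eq:mass} and \eqref{eq:computed}, each trial up to that one satisfies $|\|\wh W\|_1-Y|\le2\gamma$, except with probability $5\gamma$. Take $c_1$ small enough that $\gamma\le1/40$. Then the search stops with $1/8\le Y\le1/2$, except with probability $5\gamma(I+1)=5c_1\varepsilon$.

Fix such a $\lambda$ and consider the final run. Write $W^\circ=W/\|W\|_1$, taking the uniform law if $W=0$, and define $\wh W^\circ$ in the same way. Except with probability $5\gamma$, we have $\|W\|_1\ge1/10$ and $\|\wh W-W\|_1\le\gamma$, which imply $\|\wh W^\circ-W^\circ\|_1\le20\gamma$. Moreover $\|W^\circ-W/Y\|_1=|\|W\|_1-Y|/Y$, and $y/Y=p^{[T]}$. By \eqref{eq:bias} and \eqref{eq:mass}, the output law $\E\wh W^\circ$ satisfies
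\[
\|\E\wh W^\circ-p^{[T]}\|_1\le30\gamma+16\gamma^2+8\gamma^2 .
\]
For small $c_1$, the overall total variation error is at most $\varepsilon/2$.

\paragraph{Step 6: Counting calls.}
Let $\ell=\log V/(T\varepsilon)$. Call a quantity \emph{mild} if it is at most $V^{C/\log(1/\chi)}\ell^C$ for an absolute constant $C$. A mild quantity is at most $(V\ell)^C$.

The numbers $I$, $1/\gamma$ and $M$ are $O(\ell)$. Since $\chi\le1/\log(1/\chi)$, the numbers $4^{\chi M}$, $n$ and $1/\xi$ are mild. It follows that $1/\zeta\le(V\ell)^C$. The integer $k$ in Lemma~\ref{lem:sketch} therefore satisfies
\[
k\le1+C\log(V\ell)/\log(1/\chi)=O(\ell),
\]
and $(2C_0)^k$ is mild. Finally, $\theta^{-2}=\xi^{-2}\max\{1,V^{1-2T}\}$. The sampler uses Lemma~\ref{lem:sketch} at most $(I+2)nM$ times. So the number of oracle evaluations is a mild multiple of $1+\chi^2V^{1-2T}$.

At most $(V\ell)^C$ Gaussian vectors are needed, and they can be drawn in advance. For a large constant $C'$, with probability at least $1-\varepsilon/2$, all their coordinates and all their inner products with the embeddings are at most $C'\ell$ in absolute value. If this fails, the sampler outputs an arbitrary token.

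Otherwise, each evaluation point $u=\tau_mg_{m,i}/b+\sum_a\omega_ag_a$ satisfies
\begin{equation}\label{eq:range}
\max_j|\ip u{e_j}|\le R,\qquad\|u\|_2\le R\sqrt d,\qquad R=O(\ell^2).
\end{equation}
The required oracle accuracy $\zeta C_0^{-k}$ is $V^{T-1}$ divided by a mild factor. If the constant in $\Lambda$ is large enough, Lemma~\ref{lem:Z} thus applies whenever $\eta\le V^{T-1}/(\Lambda\sqrt d)$. It uses $O(\ell^3)$ calls per evaluation.

For the analysis, define $\wh F$ by Lemma~\ref{lem:Z} on the region \eqref{eq:range}, and let $\wh F=F$ elsewhere. This is a valid oracle. The actual sampler agrees with the one in Step 5 except with probability $\varepsilon/2$, which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:sequence}}\label{app:sequence}

At each position, run the sampler of Theorem~\ref{thm:upper} with accuracy $\varepsilon/(2L)$. Let $\eta$ be its tolerated error. By Lemma~\ref{lem:Z} and \eqref{eq:range}, it queries only points $u$ with $\max_j|\ip u{e_j}|\le R$, for a known $R$.

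Suppose that the prefix $s^{(1)},\dots,s^{(i-1)}$ has been generated and has probability $P>0$ under $p_\data$. To answer a query $u$, call the sequence predictor, in the rescaled variables, at the matrix with rows
\[
Ae_{s^{(1)}},\ \dots,\ Ae_{s^{(i-1)}},\ u,\ 0,\ \dots,\ 0,
\]
where $A>0$ is chosen below. Divide all unnormalized posterior weights by $e^{A(i-1)}$. Sentences with the given prefix then have total weight at least $Pe^{-R}$. The others have total weight at most $e^{R-A/2}$, because $\chi\le1/2$. So row $i$ of the answer is within $2e^{2R-A/2}/P$ of the exact one-token predictor for the next-token conditional law.

For any token law $p$ and $T\le1$, we have $p_j^{[T]}\le(p_j/\max_lp_l)^{1/T}\le Vp_j$. Put $\kappa=\varepsilon/(2LV^2)$. Under the target law, the chance of ever choosing a token of conditional probability below $\kappa$ is at most $LV^2\kappa=\varepsilon/2$. Otherwise every prefix has $P\ge\kappa^L$.

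Choose $A$ so that $2e^{2R-A/2}\kappa^{-L}\le\eta$. Couple the sampler to the target law one position at a time. The coupling fails with probability at most $\varepsilon/2+L\cdot\varepsilon/(2L)=\varepsilon$. The bound on the number of calls follows from Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

Let $U$ be the span of the differences $e_j-e_l$. Let $\mu$ be any convex combination of the embeddings with positive weights, so that $e_j-\mu\in U$ for all $j$. For nonzero $z\in U$, the numbers $\ip z{e_j-\mu}$ are not all equal and have weighted mean zero. Their maximum is therefore positive. It follows that
\[
z\longmapsto\log\sum_jK_j(x,t)\exp\ip z{e_j-\mu}
\]
is strictly convex and coercive on $U$. Define $h(x,t,\mu)$ as its unique minimizer. The gradient lies in $U$, so it vanishes there. This says exactly that the weights proportional to $K_j(x,t)\exp\ip{h}{e_j}$ have average $\mu$. Take $\mu=\mu_p(x,t)$. \qed

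\end{document}
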